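# Provably Competitive Routing Without Router Keys

Claude

*Autonomous unpublished manuscript*

***Abstract*— Protocols that provably route around an arbitrary set of Byzantine routers have either flooded the data or located faulty links, and locating faults is known to require a secret key at every router. We show that competitive routing needs neither. In our protocol for synchronous networks, routers hold no secrets, do not know the topology, and verify only the signatures of the two honest endpoints. The adversary corrupts routers and attacks links anew before each packet, and it sees all traffic. In a network with $m$ links and hop bound $H$, honest nodes transmit each packet at most $(1+\gamma)H$ times in expectation. With high probability, the loss in any time interval is at most $1+\varepsilon$ times the number of attacks on any path of at most $H$ hops whose routers stay honest, plus $\tilde O(mH/\varepsilon\gamma)$. Each packet also requires a network-wide exchange of control messages. Its size does not depend on the packet length, so it is negligible for polynomially long packets. For several sender-receiver pairs with long streams and a static adversary, we achieve nearly the optimal congestion of the unattacked subnetwork. Finally, we prove exponential lower bounds, against an unbounded adversary, for keyless protocols that never duplicate a packet or that let the endpoints choose a small set of links.**

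## I. Background

A sender wants to reach a receiver through routers that neither of them trusts. Almost all routers may be corrupt, and we assume only that some reasonably good path exists.

Two approaches to this problem come with proofs. One is to flood signed packets [4]. Routers then need only the sender's public key, but every packet crosses the whole network. The other is to use one path at a time, find the link on which each lost packet disappeared, and learn to avoid such links [1], [2], [3].

Awerbuch, Holmer, Rubens and Kleinberg [1] took the second approach in order to avoid both flooding and trusted servers. They proved that their loss approaches the cumulative loss of the best path, even against an adaptive adversary. Their algorithm is explained as a process in which each node learns which neighbor to rely on. That process is only simulated by the source, however, and it depends on secure acknowledgements from the intermediate nodes.

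Barak, Goldberg and Xiao [5] later proved that secure fault localization requires every intermediate node to hold a key. This result has been used to justify a public-key infrastructure for Byzantine routing [6]. It leaves open whether routing itself needs one: can a network avoid flooding its data when no router can prove who it is?

**Our contribution:** We show that it can, at essentially no cost in data transmissions.

1. *Competitive routing without router keys (Theorem 6.1).* Routers know only the public keys of the two endpoints. Each packet is transmitted at most $(1+\gamma)H$ times in expectation, where $H$ is the hop bound. A fault-free network whose endpoints are at distance $H$ already needs $H$ transmissions. Over $T$ packets, the loss exceeds the benchmark of [1] by $\tilde O(\sqrt{mHT/\gamma})$ with high probability. A guarantee holds in every time interval, so the protocol recovers when nodes move or when corrupt routers are repaired.

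2. *Optimal use of capacity (Theorem 7.1).* Suppose several honest pairs each have a long stream to send and the adversary's positions are fixed. All packets are then delivered, with expected congestion within $1+O(\varepsilon)$ of the best hop-bounded fractional routing in the unattacked subnetwork. No node needs to identify that subnetwork.

3. *Lower bounds (Section VIII).* In our protocol, routers decide for themselves when to forward, and they occasionally duplicate a packet. Without router keys, dropping either feature lets an unbounded adversary block delivery for exponentially many rounds. Some public information about the endpoints is also necessary.

The protocol does not flood the data, but it does send control messages over every link for each packet. Per link, their total size is polynomial in $H$, the signature length and logarithmic factors. They are a negligible part of the communication when a packet, or a batch treated as one packet, is about $m$ times longer than that. This is the long-message regime familiar from Byzantine agreement [21]. We also assume synchrony, and we count only what honest nodes transmit.

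Sections II and III discuss earlier work and the obstacles. Section IV explains the approach, Section V specifies the protocol, and Section VI analyzes it. Sections VII and VIII contain the results on capacity and the lower bounds.

## II. Existing Work

*a) Learning a reliable path:* Awerbuch and Mansour [2] treated oblivious link failures, and [1] obtained regret of order $T^{2/3}$ against adaptive ones. Regret of order $\sqrt T$ is known for online shortest paths with additive losses [8], [9]. These algorithms are told the true losses of the chosen links, or their true sum. Hou [10] gives a distributed algorithm for trees with end-to-end feedback, in which all nodes cooperate.

*b) Byzantine routing with keys:* The protocol of [3] authenticates the acknowledgements of intermediate nodes. Amir, Bunn and Ostrovsky [6] and Bunn and Ostrovsky [7] obtain asymptotically optimal throughput for one pair in networks that change constantly. They use a public-key infrastructure to identify corrupt nodes. Their models allow the good path to change at every step and do not charge for transmissions, so their guarantees and ours are incomparable.

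*c) Routing without router keys:* Perlman's robust flooding [4] is the baseline. Protocols that use no cryptography need the number of corrupt nodes to be below half the connectivity [12]. Castor [11] is closest to our work in spirit: its routers keep local reliability estimates and broadcast when in doubt. We know of no earlier keyless protocol with a worst-case cost guarantee near the path length when arbitrarily many routers are corrupt.

*d) Ideas we borrow:* The layered graph, the distributions on incoming edges, and the induction along a path come from [1], [2]. We use importance weights as in [14], the multiplicative update of [15], and a floor on probabilities as in [16]. Our coin tosses resemble dependent rounding [17]. Section VII uses exponential link prices [18] and cost scaling [19], and Section VIII uses simulation arguments in the style of [20]. The new ingredient is a way to compute bounded importance weights that remain unbiased when they are reported by liars.

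## III. Research Challenges

*e) A neighbor can invent a network:* Suppose a neighbor says that a packet was lost further along the route. It may be honest, or it may have made up the rest of the route. Without certified identities, one corrupt router can impersonate exponentially many [13]. A protocol that discards one candidate route per lost packet therefore needs exponential time.

*f) Importance weights explode:* If each router picks one next hop at random, a packet reaches a distant router with exponentially small probability. An unbiased estimate of a link's loss must then take exponentially large values.

*g) Importance weights can be faked:* A router that accepts such weights from its neighbors can be told any number. A false weight can exaggerate one failure of a good link. If weights also govern forwarding, it can cause a flood.

*h) Unbiased weights are not enough:* If routers randomize independently, a packet can die out when nobody has misbehaved. Nothing is learned from such a loss.

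## IV. Proposed Approach

### A. Solution outline

As in [1], we work in a layered copy of the network, and each vertex keeps a probability distribution on its incoming arcs. Here the routers really maintain these distributions. They use them to average numbers, not to sample paths.

Each arc has a *balance*, initially 1, which plays the role of an importance weight. The balance changes only through *bets* on fair coins that the receiver tosses and signs. A bet is declared before the toss and is checked by the node at the other end of the arc. Thus every balance kept by an honest node has expectation 1, whatever lies upstream.

An arc whose balance ends up above its inherited penalty must deliver the packet. If it does not, its whole balance becomes its *penalty*. A vertex inherits the average penalty of its incoming arcs, and it shifts probability toward the arcs with smaller penalties.

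### B. More details of our approach

*i) Betting selects one arc per layer:* Each arc bets its stake on the successive bits of a random name. Every losing toss eliminates the arcs on one side. After a logarithmic number of tosses, at most one honest arc is still betting.

*j) Rich arcs stop betting:* An arc whose balance reaches a threshold $\theta$ stops betting and forwards the packet without competing further. This keeps all weights below $2\theta$. It is also cheap, because a balance of mean 1 reaches $\theta$ with probability at most $1/\theta$.

*k) The receiver hedges:* The receiver sees the average of all bets. It sets the odds so that its own balance stays at 1, up to rounding. If the packet does not arrive, the receiver therefore inherits a penalty of about 1. That penalty increases the probability of every unattacked path, and a probability cannot increase forever.

At no point does the protocol tell an endpoint where a packet was lost, so there is no conflict with [5].

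## V. Specification of the Algorithm

### A. Model

The network has maximum degree at most $\Delta$. Each edge gives two directed *links*, and there are at most $m$ links, where $m\ge\max\{2,\Delta\}$. A link $(u,v)$ has a positive integer cost $c(u,v)$, known to $u$. Until Section VII, the reader may take all costs to be 1.

The sender $s$ and the receiver $r$ are honest. The other nodes are *routers*. A router can tell its own links apart, and it knows the parameters below and the verification keys of $s$ and $r$. It needs no other information. Signatures have $\lambda$ bits and are treated as unforgeable.

There are $T$ rounds, each consisting of synchronous steps. In round $t$ the sender has one packet, which it signs together with $t$. The packet is *lost* unless $r$ receives it in that round.

Before each round the adversary, knowing the entire past, chooses the *corrupt* routers and the *attacked* edges. Every edge at a corrupt router counts as attacked, as does an edge that is absent because a node has moved. During the round the adversary sees all messages and all coins already tossed. It decides what arrives over the attacked edges, and the other edges deliver faithfully. A router released from corruption resumes the protocol with tables chosen by the adversary.

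For an interval $I$ of rounds, let $LOST(I)$ be the number of lost packets. For a simple path $\pi$ from $s$ to $r$ with $|\pi|$ hops, let

$$A_I(\pi)=\sum_{t\in I}\#\{\text{edges of }\pi\text{ attacked in round }t\}.$$

For $I=[1,T]$ this is $T$ times the benchmark $ACOST(\pi)$ of [1]. The *cost of a round* is the total cost of the packet transmissions made by honest nodes. Control messages are counted separately.

### B. Parameters and the layered graph

The parameters are an integer budget $H$, a threshold $\theta\ge1$, and $\varepsilon\in(0,1]$. Put

$$M=mH,\quad b=\lceil\log_2(M^2\theta)\rceil,\quad J=8b,\quad Q=2\Delta HJT,\quad \eta=\frac{\varepsilon}{2\theta(1+\varepsilon)}.$$

Each node $v$ runs *vertices* $(v,h)$ at levels $h=1,\dots,H$, and $s$ also runs $(s,0)$. The vertices of $s$ are *origins*. They hold the packet and ignore their incoming arcs. The vertex $(r,H)$ is the *sink*, which we also denote by $r$.

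For each link $(u,v)$ and each $h\in[1,H]$ there is an *arc* into $(v,h)$, whose tail is $(u,h-c(u,v))$. If that tail does not exist, the arc is silent. There are at most $M$ arcs. An arc from level $g$ to level $h$ has *span* $\{g+1,\dots,h\}$, whose size is its cost. The head does not need to know $g$.

Every vertex $v$ other than an origin keeps a *table* $p_v$. This is a probability distribution on its incoming arcs whose entries are positive multiples of $1/Q$. Initial tables are arbitrary.

At the start of a round, the tail of each arc draws a uniformly random $b$-bit *name* for it. Both ends of each arc $e$ set their own copy of the balance $z_e$ to 1. A vertex has balance $z_v=\sum_e p_v(e)z_e$, summed over its incoming arcs. An origin has balance 1 and penalty 0.

A number sent after $\kappa$ completed draws on an arc into level $h$ is *well formed* if it is a multiple of $Q^{1-\kappa-h}$. This condition only limits message lengths.

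### C. One round

```
all vertices are awake
for h = 1, ..., H                  /* stage h */
    j ← 1
    repeat J times                 /* one draw */
        BET; TOSS; ANNOUNCE
        if σ = −1 then j ← min(j + 1, b)
    SETTLE the arcs into level h
```
Fig. 1. One round of the protocol.

In stage $h$, the arcs into levels $h$ and above are *open*.

**BET.** Vertices act in increasing order of level. On each open arc $e$, the tail $u$ sends a bet $a_e=(a_e^0,a_e^1)$.

- If $u$ has level at least $h$, it sends the average $a_u=\sum_{e'}p_u(e')a_{e'}$ of the bets it has just recorded on its incoming arcs. An origin sends $(0,0)$.
- Otherwise $h$ is in the span of $e$, and the penalty $d_u$ has already been computed. If $z_e<\theta$, the tail bets its *stake* $z_e-d_u$ on the side given by bit $j$ of the arc's name, and 0 on the other side. If $z_e\ge\theta$, it bets $(0,0)$.

The head records the bet if it is well formed and *admissible*:

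$$a_e^0,\ a_e^1\ge0,\qquad a_e^0+a_e^1\le\min\{z_e,\ 2\theta-z_e\}. \tag{1}$$

In all other cases, including silence, it records $(0,0)$.

**TOSS.** The sink computes its average bet $a_r$ and picks a side $i$ with $a_r^i\le a_r^{1-i}$. It rounds $a_r^i/a_r^{1-i}$ down to a multiple $q$ of $1/Q$, taking $0/0=0$. It then tosses a fair coin $\sigma\in\{-1,1\}$ and signs $(i,q,\sigma)$ together with the round and draw numbers. The payoffs of the two sides are

$$\xi^i=\sigma,\qquad \xi^{1-i}=-\sigma q .$$

**ANNOUNCE.** Vertices act in decreasing order of level, starting with the sink. A vertex that receives the signed announcement on any outgoing arc passes it back on all its incoming arcs. For each of its open arcs it sets

$$z_e\leftarrow z_e+\xi^0a_e^0+\xi^1a_e^1,$$

using the bet it sent or recorded. A vertex that receives no valid announcement falls *asleep* and does nothing for the rest of the round. The sink never sleeps.

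**SETTLE.** On each arc $e$ into level $h$, the tail $u$ sends $d_u$. If $z_e>d_u$, it also sends the packet.

The head $v$ records the received number as $d_e$ if it is well formed, lies in $[0,z_e]$, and either equals $z_e$ or comes with the validly signed packet. Otherwise it records $d_e=z_e$. It then computes

$$d_v=\sum_e p_v(e)d_e,\qquad \tilde p(e)=p_v(e)\,\frac{1-\eta d_e}{1-\eta d_v}.$$

The new table has entries $\lceil(Q-\Delta)\tilde p(e)\rceil/Q$. These sum to at most 1, and the remainder is added to any one entry.

A vertex that is asleep when its level is settled keeps its table. In the analysis we then set $d_v=0$, and $d_e=0$ on its incoming arcs.

## VI. Analysis

### A. Overview

Let $C$ be the total cost of the links whose cost is at most $H$, and let $L=\ln(2mH\theta T)$.

*Theorem 6.1:* The following statements hold against every adversary in the model of Section V-A.

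(a) Let $0<\delta<1$. With probability at least $1-\delta$, for every interval $I$ and every path $\pi$ of cost at most $H$ whose routers are honest throughout $I$,

$$LOST(I)\le(1+\varepsilon)A_I(\pi)+\frac{4\theta|\pi|}{\varepsilon}\ln\frac{2QMT}{\delta}+1 .$$

If $A_I(\pi)=0$, then $LOST(I)\le(4\theta|\pi|/\varepsilon)\ln(2Q)+1$ with certainty.

(b) Conditioned on the past, the expected cost of each round is at most $(1+2C/\theta)H$.

(c) A round takes $O(H^2L)$ steps. An honest node sends $O(H^3L^3+H^2L\lambda)$ control bits per link per round.

*Corollary 6.2:* Take unit costs, $0<\gamma\le1$ and $\theta=2m/\gamma$. Each packet is transmitted at most $(1+\gamma)H$ times in expectation, and the additive term in (a) is $O\big(mH(L+\ln\frac1\delta)/\varepsilon\gamma\big)$. For a suitable $\varepsilon$, with probability at least $1-\delta$, all $I$ and $\pi$ as in (a) satisfy

$$LOST(I)\le A_I(\pi)+O\Big(\sqrt{mHT\,(L+\ln\tfrac1\delta)/\gamma}\Big).$$

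For the last bound we may assume $A_I(\pi)\le T$, and we choose $\varepsilon$ to balance $\varepsilon T$ against the additive term. If this would require $\varepsilon>1$, the bound is trivial.

### B. Characterization of balances and penalties

*Lemma 6.3:* In every round:

(i) The bets of an honest tail are well formed and admissible for its own copy of the balance. Every balance kept by an honest vertex lies in $[0,2\theta]$.

(ii) An honest vertex $v$ that is awake at its settlement has $0\le d_v\le z_v$, and it holds the packet if $d_v<z_v$. An honest tail holds the packet whenever it is required to send it.

(iii) If the edge underlying an arc $e=(u,v)$ is not attacked, and $v$ is not an origin, then $d_e\le d_u$.

*Proof:* Since $|\xi^0|,|\xi^1|\le1$, an admissible bet keeps a balance in $[0,2\theta]$. A head records only admissible bets, so its copies stay in this range.

It also records $0\le d_e\le z_e$, with $d_e<z_e$ only if the packet arrived. Averaging gives the first sentence of (ii).

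Now let $e$ have an honest tail $u$. Before the span of $e$ begins, the tail's copy of $z_e$ equals $z_u$, because both start at 1 and the update is linear. The triples $(z,a^0,a^1)$ satisfying (1) form a convex set, so the averaged bet $a_u$ is admissible.

When the span begins, the stake $z_e-d_u$ equals $z_u-d_u\ge0$. Each draw either leaves the stake unchanged or multiplies it by $1+\xi^0$ or $1+\xi^1$, both of which are nonnegative. A nonzero bet is at most $z_e<\theta$, so it satisfies (1). If the stake is positive at the end, it was positive at the start, so $u$ holds the packet.

Each draw multiplies denominators by at most $Q$, and so does each averaging step. Levels increase along arcs, so all numbers sent by $u$, including $d_u$, are well formed. This proves (i) and (ii).

For (iii), if $v$ is asleep at its settlement then $d_e=0$. Otherwise $v$ has received every announcement so far and has passed each one to $u$. Hence $u$ is awake too. By (i), every bet of $u$ was recorded, so the two copies of $z_e$ agree. By (ii), $v$ accepts the report of $u$, and $d_e=d_u$. ∎

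The next lemma makes no assumption about the far end of an arc.

*Lemma 6.4:* Condition on everything up to and including the adversary's choices before a round. Consider a copy of $z_e$ kept by an honest vertex. Let $\bar z_e$ be its value at settlement if the vertex is then awake, and 0 otherwise. Then $\mathbf E(\bar z_e)\le1$.

*Proof:* Define a process that starts at 1 and, in each draw, adds the true payoff of the bet that this vertex sent or recorded. The payoff is added even if the vertex misses the announcement. The bet is taken to be zero if the vertex is already asleep or the arc is no longer open.

The bet, $i$ and $q$ are all fixed before $\sigma$ is tossed. Each increment is therefore $\sigma$ times a quantity that is already determined, and the process is a martingale. It is nonnegative by (1), and it equals the actual balance for as long as the vertex is awake. Its final value is thus at least $\bar z_e$ and has expectation 1. ∎

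*Lemma 6.5:* If the packet is lost, then $d_r\ge1-1/T$.

*Proof:* A draw changes $z_r$ by $\sigma(a_r^i-qa_r^{1-i})$. By the choice of $q$ and by (1), the absolute value of this change is at most $a_r^{1-i}/Q\le z_r/Q$. At the end of the round, therefore,

$$z_r\ge(1-1/Q)^{HJ}\ge1-1/T.$$

If the packet is lost, Lemma 6.3(ii) gives $d_r=z_r$. ∎

### C. Cost guarantee

We prove Theorem 6.1(b). Call a round *regular* if all names drawn by honest tails are distinct and every stage contains at least $b$ draws with $\sigma=-1$.

Two names coincide with probability at most $M^22^{-b}/2\le1/(2\theta)$. By Hoeffding's inequality, some stage has too few negative draws with probability at most $He^{-9b/4}\le1/(2\theta)$. So a round is irregular with probability at most $1/\theta$.

Call an arc *selected* if its honest tail sends the packet while $z_e<\theta$.

*Lemma 6.6:* In a regular round, the selected arcs have disjoint spans.

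*Proof:* If $z_e\ge\theta$ at some point of the span, the arc stops betting and its balance stays fixed. A selected arc therefore bet its whole stake in every draw of its span, and its stake never vanished.

A draw with $\sigma=-1$ has $\xi^i=-1$, which destroys every stake placed on side $i$. Fix a stage in the span, and let $i_1,\dots,i_b$ be the sides announced in its first $b$ negative draws. Bit $j$ of the arc's name must then be $1-i_j$ for every $j$. Two selected arcs whose spans share a stage would thus have the same name. ∎

In a regular round, the selected arcs therefore cost at most $H$ in total. Any other transmission occurs in an irregular round or has $\bar z_e\ge\theta$. For each arc, this has probability at most $2/\theta$, by Lemma 6.4 and Markov's inequality. The arcs that have a tail cost at most $HC$ in total. This proves (b).

For (c), a round has $HJ=O(HL)$ draws, each taking $O(H)$ steps. A well-formed number in $[0,2\theta]$ has $O(HJ\log Q)=O(HL^2)$ bits. In each draw, an arc carries two such numbers and one announcement, and each link has $H$ arcs. This proves (c).

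### D. Local performance guarantee

Write $\phi(d)=-\ln(1-\eta d)$. For $0\le d\le2\theta$ we have $\eta d\le\varepsilon/(1+\varepsilon)$. Hence $\phi$ is increasing on this range, and

$$\phi(d)\ge\eta d,\qquad e^{\phi(d)}=1+\frac{\eta d}{1-\eta d}\le1+(1+\varepsilon)\eta d. \tag{2}$$

Superscripts now denote rounds, and "vertex" means a vertex other than an origin.

*Lemma 6.7:* If a vertex $v$ is honest throughout $I$ and $e$ is one of its incoming arcs, then

$$\sum_{t\in I}\phi(d_v^t)\le\sum_{t\in I}\phi(d_e^t)+\ln(2Q).$$

*Proof:* Whether $v$ is awake or asleep, round $t$ multiplies $p_v(e)$ by at least

$$(1-\Delta/Q)\exp\big(\phi(d_v^t)-\phi(d_e^t)\big).$$

This entry is at least $1/Q$ at the start of $I$ and at most 1 at its end. Since $(1-\Delta/Q)^T\ge1/2$, the lemma follows by taking logarithms. ∎

For an arc $e$ into a vertex $v$, let $F(e)$ be the set of rounds in which $v$ is honest and the edge underlying $e$ is attacked.

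*Lemma 6.8:* With probability at least $1-\delta$, for all such arcs $e$ and all intervals $I$,

$$\sum_{t\in I\cap F(e)}\phi(d_e^t)\le(1+\varepsilon)\eta\,|I\cap F(e)|+\ln\frac{MT}{\delta}.$$

*Proof:* Whether $t\in F(e)$ is decided before round $t$. In such a round, $d_e^t\le\bar z_e$ for the head's copy of the balance. By Lemma 6.4 and (2), the conditional expectation of

$$\exp\big(\phi(d_e^t)-(1+\varepsilon)\eta\big)$$

is at most 1.

Fix $e$ and the first round of $I$. The running product of these factors over the rounds of $F(e)$ is a nonnegative supermartingale that starts at 1. By Ville's inequality, it ever exceeds $MT/\delta$ with probability at most $\delta/(MT)$. A union bound over arcs and starting rounds completes the proof. ∎

### E. Global performance guarantee

Let $\pi$ have cost $c(\pi)\le H$ and routers that are honest throughout $I$. It lifts to a path in the layered graph from the origin $(s,H-c(\pi))$ to the sink.

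Let $e=(u,v)$ be an arc of this lift. We apply Lemma 6.7, and then Lemma 6.3(iii) to the rounds outside $F(e)$. This gives

$$\sum_{t\in I}\phi(d_v^t)\le\sum_{t\in I}\phi(d_u^t)+\sum_{t\in I\cap F(e)}\phi(d_e^t)+\ln(2Q). \tag{3}$$

Sum (3) along the lift. The origin has penalty 0, and $\sum_e|I\cap F(e)|=A_I(\pi)$. On the event of Lemma 6.8, we get

$$\eta\sum_{t\in I}d_r^t\le\sum_{t\in I}\phi(d_r^t)\le(1+\varepsilon)\eta A_I(\pi)+|\pi|\ln\frac{2QMT}{\delta}.$$

By Lemma 6.5, $LOST(I)\le\sum_{t\in I}d_r^t+1$. Since $1/\eta\le4\theta/\varepsilon$, the first claim of (a) follows.

If $A_I(\pi)=0$, the sums over $I\cap F(e)$ in (3) are empty and Lemma 6.8 is not needed. This gives the second claim and completes the proof of Theorem 6.1. ∎

## VII. Throughput for Many Pairs

Now let there be $k$ honest pairs $(s_i,r_i)$, each with $N$ packets to deliver. Routers know the verification keys of all pairs. Each link has a capacity $\mathrm{cap}(e)\in[1,U]$, known to its sender.

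In this section the corrupt routers and attacked edges are the same in every round, although their behavior is arbitrary. Call the remaining edges *sound*.

The *congestion* of an execution is the maximum, over links $e$ with an honest sender, of the number of packet transmissions on $e$ divided by $\mathrm{cap}(e)$. Let $OPT$ be the least congestion of a fractional flow that sends one unit for each pair along sound paths of at most $H_0$ hops. We assume that such a flow exists.

*Theorem 7.1:* For $0<\varepsilon\le1$ and $N\ge\mathrm{poly}(m,k,H_0,U,1/\varepsilon)$, there is a protocol without router keys that delivers every packet and has expected congestion at most $(1+O(\varepsilon))\,N\cdot OPT$. Its control traffic per packet is polynomial in these parameters, $\log N$ and $\lambda$, and is independent of the packet length.

### A. Matching the cheapest sound path

Consider one pair. Suppose each link with an honest sender has a price $w(e)\in[1,w_{\max}]$, known to that sender. Let $D$ be the least price of a sound path with at most $H_0$ hops. Nobody needs to know $D$.

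Set $H=H_0+\lfloor H_0/\varepsilon\rfloor$ and $\theta=2mH/\varepsilon$. To send $\tau$ packets, we use Theorem 6.1 with horizon $2\tau$ and with its own parameter $\varepsilon$ set to 1. Define

$$L_0=4\theta H_0\ln(2Q)+1,\qquad R=(L_0+1)\big(2+\log_{1+\varepsilon}(H_0w_{\max})\big).$$

*Lemma 7.2:* If $R\le\varepsilon\tau$, the pair can deliver $\tau$ packets within $(1+\varepsilon)\tau$ rounds, at an expected total price of at most $(1+\varepsilon)^4\tau D$.

*Proof:* The receiver keeps a guess $D'$, initially 1. Before each round it floods, for $H_0$ steps, a signed header containing $D'$ and the index of the first packet it lacks. A node that misses the header stays silent in that round. No node on the cheapest sound path misses it.

For each guess, the nodes run the protocol of Section V with costs

$$c(e)=\lceil w(e)H_0/(\varepsilon D')\rceil.$$

When more than $L_0$ rounds have been lost under one guess, the receiver multiplies $D'$ by $1+\varepsilon$.

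If $D'\ge D$, the cheapest sound path has cost at most $H$. By the second claim of Theorem 6.1(a), such a guess is never abandoned. So $D'\le(1+\varepsilon)D$ always holds, and at most $R$ rounds are lost in total.

Since $C\le mH$, Theorem 6.1(b) bounds the conditional expected cost of a round by $(1+\varepsilon)H$. A unit of cost corresponds to a price of at most $\varepsilon D'/H_0$. The conditional expected price of a round is therefore at most $(1+\varepsilon)^2D'\le(1+\varepsilon)^3D$. There are at most $\tau+R\le(1+\varepsilon)\tau$ rounds. ∎

### B. Local prices

We now prove Theorem 7.1. Use

$$P=\lceil2kHmU\varepsilon^{-2}\ln m\rceil$$

phases of $\lfloor(1+\varepsilon)\tau\rfloor$ rounds each, where $\tau=\lceil N/P\rceil$. Pad the streams with dummy packets if necessary. In each phase, all pairs run Lemma 7.2 concurrently.

Let $g(e)$ be the number of packet transmissions on $e$ during a phase, divided by $\mathrm{cap}(e)$. Each arc transmits at most once per round, so $g(e)\le\Gamma:=2\tau kH$.

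The honest sender of $e$ keeps a weight $y(e)$, initially 1. It uses the price $w(e)=Uy(e)/\mathrm{cap}(e)$, and after each phase it multiplies $y(e)$ by $1+\varepsilon g(e)/\Gamma$. Thus we may take $w_{\max}=U(1+\varepsilon)^P$. Then $R$ is a polynomial in the parameters and $\log\tau$. For polynomially large $N$, we have both $R\le\varepsilon\tau$ and $\tau P\le(1+\varepsilon)N$.

Let $\Phi=\sum_e y(e)$, summed over links with honest senders. Let $D_i$ be the value of $D$ for pair $i$ in the current phase. Pricing the optimal fractional flow gives $\sum_iD_i\le U\Phi\cdot OPT$. The total price paid in the phase is $U\sum_ey(e)g(e)$. By Lemma 7.2, a phase therefore multiplies $\Phi$, in conditional expectation, by at most

$$1+\varepsilon(1+\varepsilon)^4\tau\,OPT/\Gamma .$$

Let $X$ be the final congestion. Since $(1+\varepsilon)^x\le1+\varepsilon x$ on $[0,1]$, at the end we have $(1+\varepsilon)^{X/\Gamma}\le\Phi$. Initially $\Phi\le m$. Jensen's inequality and $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$ now give

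$$\mathbf E(X)\le(1+\varepsilon)^5\,\tau P\cdot OPT+(1+\varepsilon)\frac{\Gamma\ln m}{\varepsilon}.$$

A unit of flow must leave $s_1$, so $OPT\ge1/(mU)$. By the choice of $P$, we then have $\Gamma\varepsilon^{-1}\ln m\le\varepsilon\tau P\cdot OPT$. This proves the congestion bound. The bound on control traffic follows from Theorem 6.1(c). ∎

## VIII. Lower Bounds

For even $n$ and $W\ge2$, let $G_{n,W}$ consist of $s$, then $2n$ layers of $W$ routers, and then $r$. Consecutive layers are completely joined, and $s$ and $r$ are joined to the first and last layers. Write $(i,w)$ for router $w$ of layer $i$. The graph has at most $2nW^2$ edges.

The adversaries in this section forge no signatures, but they simulate exponentially many routers. The protocols may know the topology.

### A. Routers must duplicate, and must decide for themselves

Here we treat packets as indivisible objects that a node can send only after receiving them. Routers start without secrets. The endpoints may hold any keys, and control traffic is unlimited.

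*Theorem 8.1:* For each such protocol on $G_{n,W}$ of type (a) or (b) below, there is an adversary that leaves a path of $2n+1$ hops permanently unattacked and achieves the following with probability at least $1-T2^{-n}$.

(a) If no node ever sends a packet on more than $W/2$ links, then all $T$ packets are lost.

(b) Suppose nodes send a packet only on edges for which an endpoint has issued a signed, publicly readable permit in that round. Then every round either loses its packet or issues permits for more than $1/16$ of all edges.

Part (a) covers protocols that forward each packet to one next hop. Part (b) covers source routing over one or several paths. On the same network, when a path of $2n+1$ hops is never attacked, Theorem 6.1 loses only $\mathrm{poly}(n,W,\log T)$ packets at nearly optimal cost.

*Proof:* We build a virtual network from two complete $W$-ary trees of depth $n$, rooted at $s$ and at $r$. The node $y_1\cdots y_i$ of the first tree runs the program of router $(i,y_i)$. The same node of the second tree runs the program of router $(2n+1-i,y_i)$. For each $y\in[W]^n$, the two leaves labelled $y$ are joined by a *middle edge*. Each virtual edge connects the ports that join the two corresponding routers in $G_{n,W}$. All other ports receive nothing.

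In the *reference execution*, every virtual node follows the protocol and every control message is delivered. In case (a), the middle edges drop all packets. In case (b), they drop packets for as long as at most $K=nW^2/8$ edges have received permits in the current round. The stated conclusion always holds in the reference execution. Mark $y$ if its middle edge ever drops a packet.

We claim that each round marks at most $(W/2)^n$ strings. In case (a), this bounds the number of leaves that the packet can reach.

In case (b), a drop at $y$ means that the packet descended the branch $y$ while at most $K$ edges had permits. Let $K_j$ of those edges join layers $2j-1$ and $2j$, for $1\le j\le n/2$. A string is determined by its edges between these pairs of layers. The number of marked strings is therefore at most

$$\prod_jK_j\le(2K/n)^{n/2}=(W/2)^n.$$

By averaging, some fixed $y$ is marked during the $T$ rounds with probability at most $T2^{-n}$. In the real network, leave honest the path

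$$s,\ (1,y_1),\dots,(n,y_n),\ (n+1,y_n),\dots,(2n,y_1),\ r,$$

and corrupt all other routers. Every port of an honest node that is off this path leads to the adversary. The adversary can therefore simulate the rest of the virtual network, and it needs no secrets to do so. With the same coins, the real execution coincides with the reference execution unless $y$ is marked. ∎

### B. Routers must know something about the endpoints

*Proposition 8.2:* Suppose $s$ and $r$ may share secret keys, but the routers' initial state is independent of all keys. Suppose a protocol on $G_{n,W}$ delivers a uniformly random $\ell$-bit message with probability at least $1/2$ whenever some path of $2n+1$ hops is unattacked. Then, against some such adversary, the traffic on an unattacked edge has entropy at least $W^{n-1}(\ell/2-1)$.

*Proof:* Start with the edge between $(n,1)$ and $(n+1,1)$. Unfold the network away from this edge in both directions, into two $W$-ary trees that end in the first and last layers. Attach a separate copy of $s$ to each of the $W^{n-1}$ leaves on the left, and a separate copy of $r$ to each leaf on the right. Pair these copies. Give each pair independent keys and an independent message $X_y$, and let all nodes follow the protocol.

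For each $y$, this is a real execution in which pair $y$ and the path between them are honest and everything else is simulated. So each copy of $r$ outputs its message with probability at least $1/2$.

Let $Z$ be the joint view of the right half. Fano's inequality gives $I(X_y;Z)\ge\ell/2-1$ for each $y$. The messages are independent, so their joint information with $Z$ is at least $W^{n-1}(\ell/2-1)$. The keys and coins of the right half are independent of the messages. All of this information therefore comes from the traffic on the central edge, which is unattacked. ∎

## Conclusion

Keys at the routers are necessary for locating faults, but they are not necessary for routing around them. With only the endpoints' public keys, a synchronous network can match the cumulative loss of its best honest path while transmitting each packet little more than once per hop. Against a static adversary, it can also use nearly all of its unattacked capacity.

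Our protocol exchanges control messages over the whole network for every packet, so it saves communication only when packets or batches are long. We do not know whether this exchange can be made rare, or whether every protocol without router keys needs it.
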